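# Bicriteria Approximation Algorithms for k-Median with Facility-Specific Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study metric $k$-median when each facility $i$ charges its own nondecreasing function $g_i$ of the distance to a client. One special case is *local $k$-median*, where a facility serves only clients within its range. As in that problem, we allow a *dilation* $\gamma$: a client at distance $\rho$ from $i$ pays $g_i(\rho/\gamma)$.

For arbitrary functions $g_i$ and fixed $\varepsilon>0$, we give a quasi-polynomial-time algorithm that opens at most $(1+\varepsilon)k$ facilities, has dilation $O(1/\varepsilon)$, and pays at most 7 times the optimum. This tradeoff is tight. For small $\varepsilon$ and any constant cost ratio, achieving dilation $c_0/\varepsilon$ is NP-hard, where $c_0>0$ is an absolute constant.

When the functions can be ranked by a single order, we obtain constant dilation and constant cost ratio with only $k$ facilities, in polynomial time. This gives a constant-factor bicriteria approximation for arbitrary instances of local $k$-median, answering a question of Gupta, Guruganesh and Schmidt.

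**Keywords and phrases** Approximation algorithms, clustering, $k$-median, hardness of approximation

## 1 Introduction

We are given $n$ clients and a set of facilities in a metric space $(X,D)$. Each facility $i$ comes with a nondecreasing function $g_i:[0,\infty)\to[0,\infty]$, and serving client $j$ from $i$ costs $g_i(D(i,j))$. The task is to open $k$ facilities so as to minimize the total service cost. The functions can express a service range, a rate per unit of distance, a minimum charge, or an entire tariff, and these may differ between facilities.

Gupta, Guruganesh and Schmidt [7] met a special case in their work on aversion $k$-clustering. In their *local $k$-median problem*, $g_i(\rho)=\rho$ up to a range $\mathsf R_i$, and $g_i(\rho)=\infty$ beyond it. Feasibility is NP-hard to decide, so they let clients exceed the ranges by a constant factor. They obtained a constant-factor approximation for the instances produced by their reduction, in which every client is at distance at least $\mathsf R_i$ from facility $i$. They left general instances open.

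We ask how far such guarantees extend. Call a set $S$ of facilities a *$(\gamma,\psi)$-solution* if
$$\sum_j\min_{i\in S}g_i\big(D(i,j)/\gamma\big)\le\psi\cdot opt,$$
where $opt$ is the optimum with $k$ facilities and no dilation. Let $N$ be the total number of clients and facilities. Our main result needs no relation between the functions of different facilities.

▶ **Theorem 1.** *Let the $g_i$ be arbitrary nondecreasing functions.*

*(a) For every $\varepsilon\in(0,1]$, an $(O(1/\varepsilon),7)$-solution with at most $(1+\varepsilon)k$ facilities can be found in time $N^{O(\varepsilon^{-1}\log n\log\log n)}$.*

*(b) A $(3,5)$-solution with $O(k\log\log n)$ facilities can be found in polynomial time.*

If the $g_i$ are concave, then $g_i(\rho)\le\gamma g_i(\rho/\gamma)$. In that case (a) is an $O(1/\varepsilon)$-approximation with $(1+\varepsilon)k$ facilities and no dilation. Part (b) is the best one can get by rounding the natural linear program (Claim 1), so (a) has to go beyond it.

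The extra facilities cannot be avoided. Say that facility $i$ has *range $\mathsf R_i$ and rate $v_i$* if $g_i(\rho)=v_i\rho$ for $\rho\le\mathsf R_i$ and $g_i(\rho)=\infty$ otherwise.

▶ **Theorem 2.** *There is a constant $c_0>0$ such that, for all positive integers $\gamma$ and $\psi$, it is NP-hard to find a $(\gamma,\psi)$-solution with at most $(1+c_0/\gamma)k$ facilities. This holds even if every facility has just a range and a rate.*

Hence the dilation in Theorem 1(a) is optimal up to a constant factor, unless NP has quasi-polynomial-time algorithms.

Ranges alone, or rates alone, are much easier. Call the functions *ranked* if we are given a linear order on the facilities such that
$$g_{i'}(\rho)\le\max\{g_i(\rho),\,g_{i'}(0)\}\qquad\text{for all }i\prec i'\text{ and }\rho\ge0.\tag{1}$$
This includes every pointwise ordered family, even after each facility imposes an arbitrary minimum charge.

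▶ **Theorem 3.** *For ranked functions, a $(9,2)$-solution with at most $k$ facilities can be found in polynomial time.*

Ordering the facilities by range answers the question of [7].

▶ **Corollary 4.** *For every feasible instance of local $k$-median, we can open at most $k$ facilities in polynomial time and assign each client to an open facility $i$ within distance $9\mathsf R_i$, with total distance at most $18\cdot opt$.*

### 1.1 Our Techniques

Rounding algorithms for $k$-median replace a facility by a nearby one. Here the replacement may be better at one distance and far worse at another. At any *single* distance scale, however, each neighborhood has a best facility, and after dilation it can replace all the others at that scale. The difficulty is that we cannot afford one facility for every neighborhood and every scale.

We use the LP solution to identify two kinds of scales that we can afford. First we group the fractional facilities into $O(\varepsilon k)$ hubs. A scale is *crowded* if distinct hubs meet at that scale. This happens only $O(\varepsilon k)$ times in total, so we can open one facility each time. A scale is *heavy* if the neighborhood holds so much LP mass that we can open one facility for each of the $O(\log n)$ relevant cost levels.

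The main structural step shows what remains once these facilities are open. The rest of the instance splits into independent components, each of LP mass $O(\varepsilon^{-1}\log n)$. A long chain of interacting clients would accumulate enough mass to create another hub, and so another crowded scale. We solve the components by enumeration and compare with the integer optimum. This is how we escape the integrality gap.

For ranked functions, we decompose the LP solution into integral solutions and combine two of them along a forest. The forest is built differently from the one in [7], and a client is rerouted only if its own facility is closed. This removes the need for a lower bound on client distances.

**Related work.** If one ignores the metric, the filtering method of Lin and Vitter [13] gives constant cost ratio with $O(k\log n)$ facilities. We know of no better earlier bound for arbitrary $g_i$, even with dilation. Constant-factor bicriteria algorithms are known when all facilities have a common range [2], and when the ranges belong to the clients [3, 14]. Herold, Kipouridis and Spoerhase study structured facility-dependent costs in which the algorithm buys the radii. They obtain a constant factor for ball $k$-median [9] and a logarithmic factor for its layered version [10]. Shmoys, Swamy and Levi [15] use an ordering assumption on facilities in a different model. An $O(\log\log n)$ bound also arises for submodular facility location [1].

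We use several known ideas. Filtering and hubs come from [13, 4]. Our count of crowded scales is a form of the fact that compressed net-trees have linear size [8]. Lemma 9 adapts the farthest-color rule of Ko and Rubenstein [12]. Combining two integral solutions goes back to Jain and Vazirani [11], and Lemma 10 is essentially Corollary 9 of [7].

## 2 Preliminaries

Let $C$ and $F$ be the clients and the facilities. Several of them may share a location. We assume that $n\ge4$, $|F|\ge k$ and $opt<\infty$, and that each $g_i$ can be evaluated in polynomial time. Running times omit factors polynomial in the bit length. Write
$$c_\gamma(j,i)=g_i(D(i,j)/\gamma),\qquad c_\gamma(j,S)=\min_{i\in S}c_\gamma(j,i),\qquad \mathrm{cost}_\gamma(S)=\sum_{j\in C}c_\gamma(j,S),$$
and let $c=c_1$. The natural relaxation has a variable $x_{i,j}$ for each pair of finite cost:
$$\min\sum_{i,j}c(j,i)\,x_{i,j}\quad\text{s.t.}\quad\sum_ix_{i,j}=1\ \ \forall j,\qquad\sum_iy_i=k,\qquad0\le x_{i,j}\le y_i\le1.\tag{LP}$$
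The *mass* of $F'\subseteq F$ is $y(F')=\sum_{i\in F'}y_i$. We write $B(j,r)$ for the set of facilities within distance $r$ of $j$.

▶ **Claim 1.** *For all fixed positive integers $\gamma,\psi$, there are instances in which every set $S$ with $\mathrm{cost}_\gamma(S)$ at most $\psi$ times the value of (LP) has $\Omega(k\log\log n)$ facilities.*

**Proof.** Take a set cover instance on elements $1,\dots,u$, and let $W=\psi u+1$. On the real line, place $W^{u-t}$ clients at $(2\gamma)^t$ for each element $t$. For each set $A$, place a facility at $0$ with the following function. If $t\in\{1,\dots,u\}$ is least with $\rho\le(2\gamma)^t$, the cost at distance $\rho$ is $W^t$ when $t\in A$ and $W^{t+1}$ otherwise. Beyond $(2\gamma)^u$ it is infinite.

These functions are nondecreasing, and dilation by $\gamma$ changes no service cost. A fractional cover of size $k$ gives an LP solution of value $uW^u$. A family that misses an element costs at least $W^{u+1}>\psi uW^u$. Set cover has integrality gap $\Omega(\log u)$ [16], and $n\le W^u$ gives $\log u=\Omega(\log\log n)$. ◀

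## 3 Solving the general problem via small components

This section proves Theorem 1. Fix an optimal solution $O$, and let $G\le opt$ be the largest cost that a client pays in it. The algorithm tries every value $c(j,i)$ for $G$ and keeps the best result, so we may assume that $G$ is known.

### 3.1 Good fractional solutions

Solve (LP) using only pairs with $c(j,i)\le G$. Let $C_j$ be the fractional cost of client $j$, so that $\sum_jC_j\le opt$.

The *levels* are the numbers $G/2^t$ for $0\le t\le\lceil\log_2n\rceil$. Let $L=\lceil\log_2n\rceil+1$. For $v\le G$, let $\langle v\rangle$ be the smallest level that is at least $v$. Then $\langle v\rangle\le\max\{2v,G/n\}$. Define
$$\theta_j=\big\langle\min\{2C_j,G\}\big\rangle,\qquad X_j=\{i\in F: c(j,i)\le\theta_j\}.$$
By Markov's inequality and the definition of the levels,
$$y(X_j)\ge\tfrac12\qquad\text{and}\qquad\theta_j\le\max\{4C_j,\,G/n\}.\tag{2}$$

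▶ **Lemma 5.** *Let $J\subseteq C$ be nonempty, and let $F'\subseteq F$ contain $X_j$ for all $j\in J$. In polynomial time we can find $S\subseteq F'$ with $|S|\le4y(F')(\ln L+2)$ and $c_3(j,S)\le\theta_j$ for all $j\in J$.*

**Proof.** Let $\mu=y(F')\ge1/2$. Fix a level $\theta$, and consider the clients of $J$ with $\theta_j=\theta$. Let $R_i$ be the largest distance from $i$ to a client $j$ with $c(j,i)\le\theta$.

Sort each $X_j$ by increasing $R_i$. Let $X_j^-$ be its shortest prefix of mass at least $1/4$. Let $X_j^+$ be the suffix that starts at the last element of $X_j^-$. This suffix also has mass at least $1/4$. Choose a maximal family of *representative* clients whose sets $X_j^-$ are pairwise disjoint. There are at most $4\mu$ of them.

It suffices to open a facility in $X_{j'}^+$ for every representative $j'$. Indeed, each client $j$ of this level has a representative $j'$ and a facility $i\in X_j^-\cap X_{j'}^-$. Every $e\in X_{j'}^+$ has $R_e\ge R_i$. Therefore $D(j,e)\le2R_i+R_e\le3R_e$, and so $c_3(j,e)\le\theta$.

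Over all levels, we must hit at most $4\mu L$ sets, each of mass at least $1/4$. By averaging, some facility always hits a $1/(4\mu)$ fraction of the remaining sets. After $\lceil4\mu\ln L\rceil$ greedy steps at most $4\mu$ sets remain, and we hit these one at a time. ◀

Taking $J=C$ and $F'=F$ proves Theorem 1(b), since $\sum_j\theta_j\le5\cdot opt$ by (2).

### 3.2 Crowded and heavy scales

For part (a), set
$$m=\lceil6/\varepsilon\rceil,\qquad M=mL,\qquad\lambda=16m,\qquad\gamma=258\lambda.$$
If $k\le M$, we solve the instance by enumeration. So assume $k>M$.

For $a\in\{m,M\}$, let $\varrho_a(j)$ be the smallest radius $r$ with $y(B(j,r))\ge a$. Scan the clients by increasing $\varrho_a$, and select $j$ if $B(j,\varrho_a(j))$ is disjoint from the balls of the clients selected so far. The resulting set $Q_a$ satisfies
$$|Q_a|\le k/a\qquad\text{and}\qquad D(j,Q_a)\le2\varrho_a(j)\quad\text{for all }j\in C.\tag{3}$$
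We call the members of $Q_m$ *hubs*.

A *scale* is a number $r=2^s$ with $s\in\mathbb Z$. For a client $j$, the scale $r$ is

- *heavy* if $\varrho_M(j)\le16r$;
- *crowded* if $\varrho_m(j)\le r$ and some hub lies at a distance in $(4r,16r]$ from $j$.

All large scales are heavy. Let $r_j$ be the smallest scale such that every scale $r\ge r_j$ is heavy or crowded for $j$. If all scales have this property, set $r_j=0$. In that case $\varrho_M(j)=0$, because very small scales are never crowded. Finally, let $u_j=r_j/\lambda$.

The next lemma takes care of every connection of client $j$ that has length at least $u_j$.

▶ **Lemma 6.** *In polynomial time we can find a set $S_0$ of at most $\varepsilon k$ facilities with the following property. If $D(i,j)\ge u_j$ and $c(j,i)\le G$, then $c_\gamma(j,S_0)\le\langle c(j,i)\rangle$.*

**Proof.** We open two kinds of facilities.

1. For each $q\in Q_M$ and each level $\theta$, consider the pairs $(e,\rho_e)$ in which $e\in F$, $\rho_e$ is some client–facility distance, $g_e(\rho_e)\le\theta$, and $D(q,e)\le65\lambda\rho_e$. If there is such a pair, take one with largest $\rho_e$ and open $e$.
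2. For each scale $r$, consider the clients for which $r$ is crowded. Let $P_r$ be a maximal subset of them with pairwise distances greater than $64r$. For each $z\in P_r$, open a facility $e\in B(z,65r)$ that minimizes $g_e(r/(2\lambda))$.

Only polynomially many scales have $P_r\neq\emptyset$.

*Number of facilities.* Step 1 opens at most $Lk/M=k/m$ facilities. For Step 2, let $\nu(r)$ be the largest size of a set of hubs with pairwise distances greater than $r$. By (3), each $z\in P_r$ has a hub within distance $2r$. It also has one at a distance in $(4r,16r]$. So two hubs within $16r$ of $z$ are more than $2r$ apart.

Start with a set attaining $\nu(64r)$. For each $z\in P_r$, it contains at most one hub within $18r$ of $z$. Remove all such hubs, and then add the two hubs of each $z$. All distances in the new set exceed $2r$. Hence
$$|P_r|\le\nu(2r)-\nu(64r).$$
Summing over all scales gives $\sum_r|P_r|\le5|Q_m|\le5k/m$. Thus $|S_0|\le6k/m\le\varepsilon k$.

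*Service cost.* Let $\rho=D(i,j)\ge u_j$. If $\rho>0$, let $r$ be the scale in $[\lambda\rho,2\lambda\rho)$. Since $r\ge r_j$, it is heavy or crowded for $j$. If $\rho=0$, then $r_j=0$ and $\varrho_M(j)=0$.

Suppose first that $r$ is heavy or that $\rho=0$. Then $\varrho_M(j)\le32\lambda\rho$, so some $q\in Q_M$ is within $64\lambda\rho$ of $j$. The pair $(i,\rho)$ is therefore a candidate in Step 1 for $q$ and $\theta=\langle c(j,i)\rangle$. The chosen pair has $\rho_e\ge\rho$, so $D(j,e)\le129\lambda\rho_e$. This gives $c_\gamma(j,e)\le g_e(\rho_e)\le\theta$.

Now suppose that $r$ is crowded. Some $z\in P_r$ is within $64r$ of $j$, and so $i\in B(z,65r)$. The facility $e$ opened for $z$ has $D(j,e)\le129r=\gamma\cdot r/(2\lambda)$. Therefore
$$c_\gamma(j,e)\le g_e(r/(2\lambda))\le g_i(r/(2\lambda))\le g_i(\rho).\qquad◀$$

### 3.3 Rounding

Let $N_j=\{i\in F:D(i,j)<u_j\}$. Call a client $j$ *settled* if $X_j\not\subseteq N_j$. By Lemma 6, a settled client has $c_\gamma(j,S_0)\le\theta_j$. An unsettled client has $y(N_j)\ge1/2$ by (2).

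Form the bipartite graph that joins each unsettled client $j$ to the facilities in $N_j$. For a connected component $K$ that contains a client, write $J_K$ for its clients and $F_K$ for its facilities.

▶ **Lemma 7.** *Every such component satisfies $y(F_K)<M$.*

**Proof.** Choose $j\in J_K$ with largest $r_j$. This value is positive because $N_j\ne\emptyset$. Let $r=r_j/2$ and $u=u_j=r/(8m)$. By the definition of $r_j$, the scale $r$ is neither heavy nor crowded for $j$. If all of $J_K$ lies within $15r$ of $j$, then $F_K\subseteq B(j,16r)$. This ball has mass less than $M$, and we are done.

Otherwise, there is a sequence of clients in $J_K$ that starts at $j$, ends more than $15r$ from $j$, and has steps shorter than $2u$. We claim that
$$\varrho_m(j')\le r\quad\text{for every }j'\text{ in the sequence with }D(j,j')\le8r.\tag{4}$$

To see this, follow the sequence onward from $j'$. It eventually reaches distance more than $r=8mu$ from $j'$. For $a=0,\dots,2m-1$, let $j_a$ be the first client at distance at least $4ua$ from $j'$. Then $D(j',j_a)\in[4ua,4ua+2u)$. So the clients $j_a$ are pairwise more than $2u$ apart, and the sets $N_{j_a}$ are disjoint. Each of these $2m$ sets has mass at least $1/2$ and lies in $B(j',r)$. This proves (4).

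Applying (4) to $j$ gives $\varrho_m(j)\le r$. Next, apply it to the first client $j'$ of the sequence with $D(j,j')\ge7r$, which has $D(j,j')\le8r$. By (3), some hub is within $2r$ of $j'$. Its distance from $j$ lies in $[5r,10r]$. So $r$ is crowded for $j$, a contradiction. ◀

We can now prove Theorem 1(a). Let $b=\lfloor4M(\ln L+2)\rfloor$. The algorithm chooses sets $S_K\subseteq F_K$ with $|S_K|\le b$ and $\sum_K|S_K|\le k$ that minimize
$$\sum_K\sum_{j\in J_K}c_\gamma(j,S_0\cup S_K).$$
To do so, it enumerates the subsets of size at most $b$ in each component, and then divides the budget $k$ among the components by a knapsack dynamic program. This takes time $N^{O(b)}$, where $b=O(\varepsilon^{-1}\log n\log\log n)$. The output is $S_0\cup\bigcup_KS_K$, which has at most $(1+\varepsilon)k$ facilities.

To bound the cost, we exhibit one feasible choice of the sets $S_K$.

- If $|O\cap F_K|\le b$, take $S_K=O\cap F_K$. Consider $j\in J_K$ and its facility in $O$. Either that facility lies in $N_j$, and hence in $S_K$, or Lemma 6 applies to it. In both cases $j$ pays at most $\langle c(j,O)\rangle$.
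- If $|O\cap F_K|>b$, take the set that Lemma 5 gives for $J_K$ and $F_K$. By Lemma 7 it has at most $b$ facilities. Each $j\in J_K$ pays at most $\theta_j$.

The sets $F_K$ are disjoint and $|S_K|\le|O\cap F_K|$, so this choice respects the budget. Every client, settled or not, pays at most
$$\max\{\theta_j,\langle c(j,O)\rangle\}\le4C_j+2c(j,O)+G/n.$$
The total is at most $7\cdot opt$, which completes the proof of Theorem 1.

## 4 Opening only k facilities

### 4.1 Ranked functions

Assume (1). For $i\preceq i'$, define
$$d(i,i')=g_{i'}\big(D(i,i')/2\big).$$
This measures how well $i'$ can stand in for $i$, independently of the client.

▶ **Lemma 8.** *Let $i\preceq i'$ and $c(j,i)\le\theta$.*

*(i) If $c(j,i')\le\theta$, then $d(i,i')\le\theta$.*

*(ii) If $d(i,i')\le\theta$, then $c_3(j,i')\le\theta$.*

**Proof.** Either hypothesis implies $g_{i'}(0)\le\theta$, so (1) gives $g_{i'}(D(i,j))\le\theta$. By the triangle inequality,
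$$\frac{D(i,i')}2\le\max\{D(i,j),D(i',j)\}\qquad\text{and}\qquad\frac{D(i',j)}3\le\max\Big\{D(i,j),\frac{D(i,i')}2\Big\}.$$
Apply the nondecreasing function $g_{i'}$ to the first inequality for (i), and to the second for (ii). ◀

▶ **Lemma 9.** *In polynomial time we can compute a distribution over at most $|F|+1$ sets $S\subseteq F$ with $\mathbb E|S|=k$ and $\mathbb E\,\mathrm{cost}_3(S)\le opt$.*

**Proof.** Let $(x,y)$ be optimal for (LP). We build a set $S_\omega$ for each $\omega\in[0,1)$, starting with empty sets. Process the facilities from highest to lowest rank. When we reach $i$, give each $\omega$ the score $\min_{i'\in S_\omega}d(i,i')$, which is infinite if $S_\omega$ is empty. Add $i$ to $S_\omega$ for the values of $\omega$ with the largest scores, taking total measure $y_i$.

The sets are constant on the intervals of a partition of $[0,1)$, and each facility splits at most one interval. Now choose $\omega$ uniformly. Then $\mathbb E|S_\omega|=k$.

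Fix a client $j$ and a finite $\theta$, and let $Y=\{i:c(j,i)\le\theta\}$. We claim that
$$\Pr[c_3(j,S_\omega)\le\theta]\ge\min\{1,y(Y)\}.$$
If no set $S_\omega$ contains two members of $Y$, then $S_\omega$ meets $Y$ with probability $y(Y)$, and the claim holds.

Otherwise, some set contains two members $i\prec i'$ of $Y$. By Lemma 8(i), that set had score at most $\theta$ when it received $i$. Every set that did not receive $i$ therefore had score at most $\theta$ too. By Lemma 8(ii), all sets then satisfy $c_3(j,S_\omega)\le\theta$. This proves the claim.

Consequently $\Pr[c_3(j,S_\omega)>\theta]\le\sum_{i\notin Y}x_{i,j}$. Integrating over $\theta$ gives $\mathbb E\,c_3(j,S_\omega)\le\sum_ic(j,i)x_{i,j}$. Summing over the clients finishes the proof. ◀

We include a short proof of the tree-splitting lemma of [7], in the form we need.

▶ **Lemma 10.** *Consider a forest with bipartition $(A,B)$. In polynomial time we can find at least $(|B|-|A|)/2$ pairwise disjoint subsets of $B$, each of which has fewer neighbors than elements.*

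**Proof.** Root each tree. The *surplus* of a vertex is the number of $B$-vertices minus the number of $A$-vertices in its subtree.

If no $A$-vertex has positive surplus, then every tree has surplus at most 1. At least $|B|-|A|$ trees have surplus exactly 1, and we take their sets of $B$-vertices.

Otherwise, let $v$ be a deepest $A$-vertex with positive surplus. Each child of $v$ has surplus at most 1, so at least two children have surplus exactly 1. The $B$-vertices in these two subtrees outnumber their neighbors, which are $v$ and the $A$-vertices of the two subtrees. Take this set and delete both subtrees. No remaining $B$-vertex loses a neighbor, and $|B|-|A|$ drops by 2. The lemma follows by induction. ◀

We now prove Theorem 3. Among the distributions on the sets from Lemma 9 with $\mathbb E|S|\le k$, minimize $\mathbb E\,\mathrm{cost}_3(S)$. This is a linear program with two constraints. If a basic optimal solution uses just one set, we output that set. Otherwise it uses two sets with $|A|<k<|B|$, and
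$$\alpha\,\mathrm{cost}_3(A)+(1-\alpha)\,\mathrm{cost}_3(B)\le opt,\qquad\text{where }\alpha=\frac{|B|-k}{|B|-|A|}.$$
If $\alpha\ge1/2$, we output $A$. So assume $\alpha<1/2$.

The dilated functions $g_i(\cdot/3)$ also satisfy (1). From now on, define $d$ and apply Lemma 8 with respect to them. Treat $A$ and $B$ as disjoint, making two copies of any common facility and ranking the copies consecutively.

Join each vertex $i$ to the higher-ranked vertex $i'$ on the other side that minimizes $d(i,i')$, if there is one. Call $i'$ the *parent* of $i$. Each vertex has at most one edge to a higher rank, so this graph is a forest.

Let $a(j)\in A$ and $b(j)\in B$ be the best facilities for client $j$ under $c_3$. Give each subset $B'$ from Lemma 10 the weight
$$\sum_{j:\,b(j)\in B'}c_3(j,a(j)).$$
There are at least $(|B|-|A|)/2>|B|-k$ subsets, and they are disjoint. So the $|B|-k$ lightest ones have total weight at most $2\alpha\,\mathrm{cost}_3(A)$. Starting from $B$, close the facilities in these subsets and open all their neighbors. The result $S$ has at most $k$ facilities, and it contains an endpoint of every edge of the forest.

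If $b(j)$ stays open, client $j$ pays at most $c_3(j,b(j))$. Otherwise, let $\theta=c_3(j,a(j))+c_3(j,b(j))$, and let $i$ be the lower-ranked of $a(j)$ and $b(j)$. By Lemma 8(i), $i$ has a parent $i'$ with $d(i,i')\le\theta$. One of $i$ and $i'$ is open, so Lemma 8(ii) gives $c_9(j,S)\le\theta$. Altogether,
$$\mathrm{cost}_9(S)\le\mathrm{cost}_3(B)+2\alpha\,\mathrm{cost}_3(A)\le2\cdot opt,$$
where we used $1\le2(1-\alpha)$. This proves Theorem 3.

For local $k$-median, a finite value $c_9(j,i)$ means that $D(i,j)\le9\mathsf R_i$ and $D(i,j)=9c_9(j,i)$. Corollary 4 follows.

### 4.2 Hardness for ranges and rates

We prove Theorem 2 by a reduction from vertex cover. There is a constant $\delta\in(0,1]$ for which the following is NP-hard [5]. Given a graph of maximum degree 3 and an integer $\kappa$, distinguish between the case that it has a vertex cover of size $\kappa$ and the case that every vertex cover is larger than $(1+\delta)\kappa$. We may assume that the number $h$ of edges is at most $3\kappa$.

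The idea is to pass a vertex's service along a path that is too long for dilation to shortcut. Set
$$\ell=4\gamma+1,\qquad\eta=\frac1{2\gamma},\qquad W=\big\lceil24\psi\gamma^2\ell/\delta\big\rceil.$$

**Construction.** Replace each edge by a path of $2\ell$ unit edges. The *depth* of a point is its distance to the nearest original vertex, so midpoints have depth $\ell$. Points of depth $1,\dots,\ell-1$ are called *inner*. Attach a leaf $p'$ at distance $\eta$ to every point $p$ of positive depth. We use the shortest-path metric; the leaves are not counted as points below. The facilities and clients are as follows.

- Each point of depth $t<\ell$ has a *relay* facility with range 2 and rate $W^t$.
- Each inner point also has a *stub* facility with range $\eta$ and rate 0.
- Each inner point holds a *resident group* of $W^\ell$ clients.
- For each point $p$ of depth $t\ge1$, the leaf $p'$ holds a *leaf group* of $W^{\ell-t}$ clients.

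Let $I=2(\ell-1)h$ be the number of inner points, and set $k=I+\kappa$. The instance has polynomial size for fixed $\gamma$ and $\psi$. Also $k\le6\ell\kappa\le30\gamma\kappa$. So with $c_0=\delta/60$ we have $(1+c_0/\gamma)k\le k+\delta\kappa/2$.

**Completeness.** Given a vertex cover of size $\kappa$, open the relays at its vertices. For each edge, choose an endpoint in the cover. Open the relays at the inner points on that half of the path, and the stubs at the inner points on the other half.

Residents pay nothing, and neither do the leaf groups at open stubs. Each of the other $\ell$ leaf groups on the path uses the relay of the preceding depth, and pays at most $2W^{\ell-1}$. Thus $opt\le Z:=6\ell\kappa W^{\ell-1}$.

**Soundness.** Suppose that $|S|\le k+\delta\kappa/2$ and $\mathrm{cost}_\gamma(S)\le\psi Z$. We construct a vertex cover of size at most $(1+\delta)\kappa$.

Call a group *bad* if it pays at least $W^\ell/(2\gamma^2)$. By the choice of $W$, at most $\delta\kappa/2$ groups are bad. After dilation, a stub at $p$ still reaches only $p$ and $p'$, and a relay reaches distance $2\gamma$. This has two consequences.

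1. If an inner point has no open facility, its resident group is bad.
2. If the leaf group of $p$ is not bad, it uses either the stub at $p$, or an open relay of smaller depth within distance $2\gamma$ of $p$. Indeed, if $p$ has depth $t$, a relay of depth at least $t$ would cost the group at least $W^{\ell-t}W^t\eta/\gamma=W^\ell/(2\gamma^2)$.

Call a point *special* if it is an original vertex with an open relay, or an inner point with two open facilities, or a point whose leaf group is bad. The number of points of the first two kinds equals $|S|-I$ plus the number of inner points with no open facility. By the first consequence, the number of special points is therefore at most $|S|-I+\delta\kappa/2\le(1+\delta)\kappa$. For each special point, select a nearest original vertex. We claim that the selected vertices cover every edge.

Fix an edge and start a walk at its midpoint. The current point will always be this midpoint or a point with an open relay. If it is not special, then it has positive depth, it has no open stub, and its leaf group is not bad. By the second consequence, we can move a distance of at most $2\gamma$ to an open relay of smaller depth. So the walk ends at a special point.

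If the walk stays on the path of the edge, the vertex selected for its last point is an endpoint of the edge. Otherwise, it leaves the path through an endpoint $v$ and lands within $2\gamma$ of $v$. From then on, all depths are at most $2\gamma$. A step from a point within $2\gamma$ of $v$ ends within $4\gamma<\ell$ of $v$. So $v$ remains the nearest original vertex, and the new point is again within $2\gamma$ of $v$. Hence $v$ is selected, and the edge is covered.

An algorithm as in Theorem 2 would thus distinguish the two cases of vertex cover. This completes the proof.

## 5 Final Thoughts and Conclusions

For arbitrary facility-specific costs, the dilation needed for constant cost ratio with $(1+\varepsilon)k$ facilities is $\Theta(1/\varepsilon)$. The upper bound takes quasi-polynomial time, and the lower bound is NP-hardness. For ranked costs, including local $k$-median, $k$ facilities and polynomial time suffice.

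We do not know whether Theorem 1(a) can be achieved in polynomial time. Its only superpolynomial step is the enumeration on instances or components of LP mass $O(\varepsilon^{-1}\log n)$. Such an algorithm would have to use the fact that clients are listed individually. If multiplicities are written in binary, the reduction in Claim 1 has polynomial size, and the hardness of set cover [6] rules out $O(k)$ facilities unless P = NP.

The proof of Theorem 2 also relies on finite ranges. It remains open whether arbitrary concave functions admit a constant-factor approximation with only $k$ facilities.
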